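\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\law}{\xrightarrow{\mathrm{law}}}

\title{A short proof of consistency and asymptotic normality\\
for the Vasicek model driven by a general Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the limit theorems of Pei (2020) for the moment and
least squares estimators of the drift of a Vasicek model with general Gaussian
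noise. The hypothesis on the noise passes, in the same form, to the covariance
of the solution. This bounds the largest eigenvalue of the covariance operator,
and that bound gives both strong consistency and asymptotic normality. We use
no multiple Wiener--It\^o integrals, no fourth moment theorem and no earlier
result on fractional Ornstein--Uhlenbeck processes. Two limiting variances in
the original statement need correction, and we prove the corrected statement
under the original hypothesis.
\end{abstract}

\section{Introduction}

Let $G$ be a continuous centered Gaussian process, and let $X$ solve
\begin{equation}\label{model}
dX_t=k(\mu-X_t)\,dt+dG_t,\qquad X_0=0 .
\end{equation}
The problem is to estimate $k>0$ and $\mu\in\R$ from one path of $X$, observed
on $[0,T]$, as $T\to\infty$.

With Brownian noise, \eqref{model} is the interest rate model of
\citet{Vasicek}. For fractional Brownian noise, \citet{HN} treated the case
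$\mu=0$ and \citet{XY} the case of two unknown parameters; see \citet{Douissi}
for recent Berry--Esseen bounds. \citet{CZ} allowed noises with nonstationary
increments when $\mu=0$. \citet{Pei} carried their results over to
\eqref{model}, and \citet{CC} added rates of convergence. These last three
papers share the following hypothesis.

\begin{assumption}\label{A}
There are $\beta\in(\frac12,1)$, $C_\beta>0$ and $C'_\beta\ge0$ such that
$R(t,s):=\E[G_tG_s]=\int_0^t\!\int_0^s\varphi(u,v)\,dv\,du$, where
\[
\varphi(u,v)=C_\beta|u-v|^{2\beta-2}+\Psi(u,v),\qquad
|\Psi(u,v)|\le C'_\beta(uv)^{\beta-1}.
\]
\end{assumption}

They write it as a condition on $\varphi=\partial^2R/\partial t\,\partial s$
and use it in the integrated form above; see \citet[formula (2.3)]{CZ}. It
covers the fractional, sub-fractional and bi-fractional Brownian motions of
self-similarity index $\beta$.

The moment estimators are
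\[
\widehat\mu=\frac1T\int_0^TX_t\,dt,\qquad
\widehat k=\Big[\frac{V_T}{C_\beta\Gamma(2\beta-1)}\Big]^{-\frac1{2\beta}},
\qquad\text{where}\quad V_T=\frac1T\int_0^TX_t^2\,dt-\widehat\mu^{\,2}.
\]
The least squares estimators are
\[
\widehat k_{LS}=\frac{X_T\int_0^TX_t\,dt-TJ_T}{T^2V_T},\qquad
\widehat\mu_{LS}=\frac{X_T\int_0^TX_t^2\,dt-J_T\int_0^TX_t\,dt}
{X_T\int_0^TX_t\,dt-TJ_T}.
\]
Here $J_T=\int_0^TX_t\,dX_t:=k\int_0^TX_t(\mu-X_t)\,dt+\delta(X)$, and $\delta$
is the Skorohod integral with respect to $G$ on $[0,T]$. Almost sure statements
refer to the version of $J_T$ that is continuous in $T$, which
Lemma~\ref{chain} provides. Set
\[
a=C_\beta\Gamma(2\beta-1)k^{-2\beta},\qquad
\sigma_\beta^2=(4\beta-1)\Big[1+
\frac{\Gamma(3-4\beta)\Gamma(4\beta-1)}{\Gamma(2\beta)\Gamma(2-2\beta)}\Big]
\quad(\beta<\tfrac34).
\]

\begin{theorem}\label{T1}
Under Assumption~\ref{A}, almost surely as $T\to\infty$,
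\[
\widehat\mu\to\mu,\qquad\widehat\mu_{LS}\to\mu,\qquad
\widehat k\to k,\qquad\widehat k_{LS}\to k .
\]
\end{theorem}

\begin{theorem}\label{T2}
Let Assumption~\ref{A} hold, and let $T\to\infty$.
\begin{enumerate}
\item[(i)] For $\widetilde\mu=\widehat\mu$ and for
$\widetilde\mu=\widehat\mu_{LS}$,
\begin{equation}\label{mulimit}
T^{1-\beta}(\widetilde\mu-\mu)-\frac{G_T}{kT^\beta}\to0\quad\text{a.s.}
\end{equation}
Hence $T^{1-\beta}(\widetilde\mu-\mu)$ converges in law if and only if
$R(T,T)/T^{2\beta}$ has a limit $\ell$, and its limit law is then
$N(0,\ell/k^2)$. In particular, the limit is $N(0,1/k^2)$ exactly when
$R(T,T)\sim T^{2\beta}$.
\item[(ii)] If $\beta\in(\frac12,\frac34)$, then
\[
\sqrt T(\widehat k-k)\law N\Big(0,\frac{k\sigma_\beta^2}{4\beta^2}\Big),\qquad
\sqrt T(\widehat k_{LS}-k)\law N(0,k\sigma_\beta^2).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
These are Theorems 1.2 and 1.3 of \citet{Pei}, except at two points where the
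statement printed there is false.

First, it gives $\widehat k_{LS}$ the limiting variance
$4ka^2\sigma_\beta^2$. This cannot hold in general, since replacing $(G,\mu)$
by $(2G,2\mu)$ leaves $\widehat k_{LS}$ unchanged and multiplies $a$ by $4$.

Second, it asserts the limit $N(0,1/k^2)$ in (i) for every $G$. However,
sub-fractional Brownian motion has $\ell=2-2^{2\beta-1}$. There may even be no
limit. Take $G_t=B_t+\xi t^\beta\sin(\log t)$, where $B$ is a fractional
Brownian motion of index $\beta$ and $\xi$ is an independent standard normal
variable. Then Assumption~\ref{A} holds, and
$R(T,T)/T^{2\beta}=1+\sin^2(\log T)$.

The need for these changes is not a new observation. The later form of the
theorem quoted by \citet[Theorem 4]{CC} has the variance $k\sigma_\beta^2$, and
for (i) it assumes that $G$ is self-similar with $\E G_1^2=1$. That is the
special case $R(T,T)=T^{2\beta}$.
\end{remark}

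Pei's proof takes its law of large numbers and its central limit theorem for
quadratic functionals from \citet{CZ}. They estimate norms, increments and
contractions of kernels in the tensor square of the Hilbert space of $G$. They
then apply hypercontractivity, the Garsia--Rodemich--Rumsey inequality and the
fourth moment theorem. They also import the limiting variance and the
contraction bounds of the fractional case from \citet{HN} and \citet{HNZ}. We
replace this chain by one pointwise covariance estimate, Lemma~\ref{cov}. It
shows that the covariance operator of $X$ on $L^2[0,T]$ has norm
$O(T^{2\beta-1})$. This is smaller than $T$ by a power of $T$, which gives
consistency. For $\beta<\frac34$ it is $o(\sqrt T)$, which gives normality. We
do not pursue Berry--Esseen bounds.

Several ingredients have precedents. \citet{SV}, \citet{DEKN} and
\citet{Douissi} work with the covariance of a stationary solution, in
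combination with fourth moment theorems. For noises with nonstationary
increments, covariance estimates for the solution appear in \citet{DEV} and
\citet{CL}, again as input to such theorems. The eigenvalue criterion for
normality of a Gaussian quadratic form is classical; \citet[Lemma 3.1]{CSZ} use
it for a related model. Lemma~\ref{chain} extends an identity of \citet{HN}.
They pass from the central limit theorem for least squares to that for the
moment estimator, and we go in the opposite direction. The almost sure
arguments are Kolmogorov's chaining and the subsequence method familiar from
\citet{Etemadi}.

Section 2 contains the covariance and eigenvalue estimates. Theorem~\ref{T1} is
proved in Section 3 and Theorem~\ref{T2} in Section 4.

\section{Preliminary}

Assumption~\ref{A} is in force throughout, and $\|\cdot\|_p$ is the norm of
$L^p(\Omega)$. Constants $C$ do not depend on time variables. In almost sure
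$O(\cdot)$ bounds the constant may be random.

The Hilbert space $\HH$ of $G$ on $[0,T]$ is the completion of the step
functions for
\[
\langle g,h\rangle_\HH=\int_0^T\!\!\int_0^Tg(u)h(v)\varphi(u,v)\,du\,dv
=\E[G(g)G(h)],\qquad G(h)=\int_0^Th\,dG .
\]
Since $\varphi$ is integrable on $[0,T]^2$, this formula extends to bounded
measurable $g,h$. We use two textbook facts.
\begin{enumerate}
\item[(F1)] \emph{Karhunen--Lo\`eve expansion} \citep[Section 1.4]{AG}. Let $Y$
be a continuous centered Gaussian process with covariance $\rho$, and let
$\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the operator with
kernel $\rho$ on $L^2[0,T]$. Then $\int_0^TY_t^2\,dt$ has the law of
$\sum_j\lambda_j\xi_j^2$, with independent standard normal $\xi_j$. Moreover,
$\sum_j\lambda_j=\int_0^T\rho(t,t)\,dt$ and
$\sum_j\lambda_j^2=\iint_{[0,T]^2}\rho^2$.
\item[(F2)] \emph{Skorohod integral} \citep[Section 1.3]{Nualart}. The operator
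$\delta$ from $L^2(\Omega;\HH)$ to $L^2(\Omega)$ is linear and closed. If
$F=c+G(g)$, with $c\in\R$ and $g,h\in\HH$, then
$\delta(Fh)=FG(h)-\E[FG(h)]$.
\end{enumerate}

The solution of \eqref{model} is
\[
X_t=\mu(1-e^{-kt})+Y_t,\qquad Y_t=\int_0^te^{-k(t-u)}\,dG_u .
\]
From now on $\rho(t,s)=\E[Y_tY_s]$ and $S_T=\int_0^TY_t^2\,dt$, and
$\lambda_j=\lambda_j(T)$ are the eigenvalues in (F1). We compare $\rho$ with the
even function
\begin{equation}\label{rdef}
r(t)=C_\beta\int_0^\infty\!\!\int_0^\infty
e^{-k(x+y)}|t-x+y|^{2\beta-2}\,dx\,dy
=\frac{C_\beta}{2k}\int_\R e^{-k|x|}|t-x|^{2\beta-2}\,dx ,
\end{equation}
which satisfies $r(0)=a$.

\begin{lemma}\label{cov}
We have $0\le r(t)\le C(1+|t|)^{2\beta-2}$ for $t\in\R$, and
\begin{equation}\label{key}
|\rho(t,s)-r(t-s)|\le C(ts)^{\beta-1},\qquad t,s>0 .
\end{equation}
\end{lemma}

\begin{proof}
Splitting the last integral in \eqref{rdef} at $|t-x|=1$ shows that $r$ is
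bounded. For $t\ge1$, splitting it at $|t-x|=t/2$ gives
$r(t)\le Ct^{2\beta-2}+Ce^{-kt/2}t^{2\beta-1}$. This proves the first claim.

Next,
\[
\rho(t,s)=\int_0^t\!\!\int_0^se^{-k(t-u)}e^{-k(s-v)}
\big[C_\beta|u-v|^{2\beta-2}+\Psi(u,v)\big]\,dv\,du .
\]
Integrated over all $u\le t$ and $v\le s$, the first term would give $r(t-s)$.
The added region is covered by its parts $\{u\le0\}$ and $\{v\le0\}$, which
contribute $e^{-kt}r(s)$ and $e^{-ks}r(t)$. Both are at most
$C(ts)^{\beta-1}$. The same bound holds for the absolute value of the term with
$\Psi$. Indeed, Chebyshev's inequality for the product of an increasing and a
decreasing function gives
\[
\int_0^te^{-k(t-u)}u^{\beta-1}\,du
\le\frac1t\int_0^te^{-k(t-u)}\,du\int_0^tu^{\beta-1}\,du
\le\frac{t^{\beta-1}}{k\beta}.\qedhere
\]
\end{proof}

\begin{proposition}\label{eig}
As $T\to\infty$,
\begin{equation}\label{spec}
\E S_T=\sum_j\lambda_j=aT+O(T^{2\beta-1}),\qquad\lambda_1=O(T^{2\beta-1}).
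\end{equation}
If $\beta<\frac34$, then also
$T^{-1}\sum_j\lambda_j^2\to\int_\R r^2<\infty$.
\end{proposition}

\begin{proof}
By \eqref{key}, the integral of the kernel $\rho(t,s)-r(t-s)$ along the diagonal
is $O(T^{2\beta-1})$. So is its norm in $L^2([0,T]^2)$, and hence its operator
norm. The kernel $r(t-s)$ has diagonal integral $aT$, and by Young's inequality
its operator norm is at most $\int_{-T}^Tr=O(T^{2\beta-1})$. This gives
\eqref{spec}. If $\beta<\frac34$, then $r\in L^2(\R)$ and
\[
\frac1T\iint_{[0,T]^2}r(t-s)^2\,dt\,ds
=\int_{-T}^T\Big(1-\frac{|x|}T\Big)r(x)^2\,dx\to\int_\R r^2 .
\]
Since $T^{2\beta-1}=o(\sqrt T)$, the last claim follows from the triangle
inequality in $L^2([0,T]^2)$.
\end{proof}

We also record some moment bounds. Integrating $\varphi$ over $[s,t]^2$ gives
$\|G_t-G_s\|_2\le C|t-s|^\beta$. The continuous function $\rho(t,t)$ is bounded,
by \eqref{key}. The variables $G_t-G_s$ and $X_t$ are Gaussian, so for every
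$p\ge2$,
\begin{equation}\label{mom}
\|G_t-G_s\|_p\le C_p|t-s|^\beta,\qquad\|X_t\|_p\le C_p,\qquad
\|X_t-X_s\|_p\le C_p|t-s|^\beta .
\end{equation}
The third bound follows from the first two and \eqref{model} when $|t-s|\le1$,
and from the second otherwise.

\section{Strong consistency}

\subsection{The moment estimator}

\begin{lemma}\label{growth}
For every $\varepsilon>0$, almost surely, $X_T=O(T^\varepsilon)$ and
$G_T=O(T^{\beta+\varepsilon})$.
\end{lemma}

\begin{proof}
Let $(U,\gamma)$ be $(X,0)$ or $(G,\beta)$. Put $M_n=\sup_{[n,n+1]}|U|$ for
$n\ge1$, and fix $p>\max(2,1/\varepsilon)$. For $t\in[n,n+1]$, the difference
$U_t-U_n$ is a sum of increments over dyadic intervals, at most one of each
length $2^{-j}$. There are $2^j$ such intervals of that length in $[n,n+1]$, so
\eqref{mom} gives
\[
\|M_n\|_p\le\|U_n\|_p+C_p\sum_{j\ge0}2^{j/p}2^{-j\beta}\le Cn^\gamma .
\]
Thus $\sum_n(M_n/n^{\gamma+\varepsilon})^p$ has finite mean, and its terms are
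almost surely bounded.
\end{proof}

\begin{proposition}\label{momcons}
For every $\varepsilon>0$, almost surely,
\begin{equation}\label{reduce}
\widehat\mu-\mu=\frac{G_T-X_T}{kT}=O(T^{\beta-1+\varepsilon}),\qquad
V_T=\frac{S_T}T+O(T^{2\beta-2+2\varepsilon}).
\end{equation}
Moreover, $\widehat\mu\to\mu$, $V_T\to a$ and $\widehat k\to k$ almost surely.
\end{proposition}

\begin{proof}
The first formula is \eqref{model} integrated over $[0,T]$, combined with
Lemma~\ref{growth}. The second follows from
\[
V_T=\frac1T\int_0^T(Y_t-\mu e^{-kt})^2\,dt-(\widehat\mu-\mu)^2 ,
\]
because $\int_0^\infty e^{-kt}|Y_t|\,dt<\infty$ almost surely.

By (F1) and \eqref{spec},
\[
\operatorname{Var}S_T=2\sum_j\lambda_j^2\le2\lambda_1\sum_j\lambda_j
=O(T^{2\beta}).
\]
Along $T_n=n^{1/(1-\beta)}$, the variance of $S_{T_n}/T_n$ is therefore
$O(n^{-2})$, while its mean tends to $a$. Hence $S_{T_n}/T_n\to a$ almost
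surely. Since $S_T$ is nondecreasing and $T_{n+1}/T_n\to1$, we get $S_T/T\to a$
almost surely. Now \eqref{reduce} with $\varepsilon<1-\beta$ gives
$\widehat\mu\to\mu$ and $V_T\to a$, and so
$\widehat k=k(V_T/a)^{-1/(2\beta)}\to k$.
\end{proof}

\subsection{The least squares estimator}

\begin{lemma}\label{chain}
For each $T>0$, the integral $J_T$ exists and equals $\frac12X_T^2-b_T$. Here
$b_T$ is deterministic and continuous in $T$, and $b_T=kaT+O(T^{2\beta-1})$ as
$T\to\infty$.
\end{lemma}

\begin{proof}
Let $t_i=iT/n$, and let $X^n_t=X_{t_i}$ on $[t_i,t_{i+1})$ for $0\le i<n$. By
(F2), $\delta(X^n)=A_n-\E A_n$, where $A_n=\sum_iX_{t_i}(G_{t_{i+1}}-G_{t_i})$.
By \eqref{model},
\[
A_n=\frac12X_T^2-\frac12\sum_i(X_{t_{i+1}}-X_{t_i})^2
-k\int_0^TX_t^n(\mu-X_t)\,dt .
\]
By \eqref{mom}, the sum of squares has $L^2(\Omega)$ norm $O(n^{1-2\beta})$, and
$\sup_{t<T}\|X^n_t-X_t\|_4\to0$. Hence
\[
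A_n\to A:=\frac12X_T^2-k\int_0^TX_t(\mu-X_t)\,dt\quad\text{in }L^2(\Omega).
\]
Also
$\E\|X^n-X\|_\HH^2\le\sup_{t<T}\|X^n_t-X_t\|_2^2\iint_{[0,T]^2}|\varphi|\to0$.
As $\delta$ is closed, $\delta(X)$ exists and equals $A-\E A$. This is the
asserted identity, with $b_T=\E A$. Finally,
$\E[X_t(\mu-X_t)]=\mu^2e^{-kt}(1-e^{-kt})-\rho(t,t)$. Thus
$b_T=k\,\E S_T+O(1)$, and \eqref{spec} applies.
\end{proof}

\begin{proposition}\label{lscons}
Almost surely, for large $T$,
\begin{equation}\label{ls}
\widehat k_{LS}=\frac{ka}{V_T}+O(T^{2\beta-2}),\qquad
\widehat\mu_{LS}=\widehat\mu+\frac{X_T}{T\,\widehat k_{LS}} .
\end{equation}
Consequently $\widehat k_{LS}\to k$ and $\widehat\mu_{LS}\to\mu$ almost surely.
\end{proposition}

\begin{proof}
The definitions can be rewritten as
\[
\widehat k_{LS}=\frac{X_T\widehat\mu-J_T}{TV_T},\qquad
\widehat\mu_{LS}=\widehat\mu+\frac{X_TV_T}{X_T\widehat\mu-J_T}.
\]
By Lemma~\ref{chain}, and Lemma~\ref{growth} with $\varepsilon=\beta-\frac12$,
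\[
X_T\widehat\mu-J_T=b_T+X_T\widehat\mu-\tfrac12X_T^2=kaT+O(T^{2\beta-1}).
\]
Since $V_T\to a>0$, the denominators are eventually positive and \eqref{ls}
holds. The limits follow from Proposition~\ref{momcons} and $X_T/T\to0$.
\end{proof}

Propositions~\ref{momcons} and~\ref{lscons} together prove Theorem~\ref{T1}.

\section{Asymptotic behaviors for $k>0$}

\subsection{The moment estimator}

We first evaluate the constant that will appear as the variance.

\begin{lemma}\label{const}
If $\beta<\frac34$, then $2\int_\R r^2=a^2\sigma_\beta^2/k$.
\end{lemma}

\begin{proof}
Put $z=2\beta-1\in(0,\frac12)$, $f(x)=e^{-k|x|}$ and $g(x)=|x|^{z-1}$. Then
$r=\frac{C_\beta}{2k}f*g$ and $a=C_\beta\Gamma(z)k^{-z-1}$. Splitting each
convolution integral at $0$ and $x$ gives
\[
(f*f)(x)=\Big(|x|+\frac1k\Big)e^{-k|x|},\qquad(g*g)(x)=c\,|x|^{2z-1},
\]
where $c=\mathrm B(z,z)+2\mathrm B(z,1-2z)$ and $\mathrm B$ is Euler's beta
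function. All these functions are even and nonnegative, so Tonelli's theorem
gives
\begin{align*}
2\int_\R r^2&=\frac{C_\beta^2}{2k^2}\int_\R(f*f)(g*g)
=C_\beta^2k^{-2z-3}(2z+1)\Gamma(2z)\,c\\
&=\frac{a^2}k(2z+1)\frac{c}{\mathrm B(z,z)}
=\frac{a^2}k(2z+1)\Big[1+
\frac{\Gamma(1-2z)\Gamma(1+2z)}{\Gamma(1+z)\Gamma(1-z)}\Big]
=\frac{a^2\sigma_\beta^2}k .\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{clt}
If $\beta<\frac34$, then $\sqrt T(V_T/a-1)\law N(0,\sigma_\beta^2/k)$.
\end{proposition}

\begin{proof}
For a standard normal $\xi$ and real $x\to0$,
\[
\E e^{ix(\xi^2-1)}=e^{-ix}(1-2ix)^{-1/2}=\exp\big(-x^2+O(|x|^3)\big).
\]
By \eqref{spec}, $\lambda_1/\sqrt T\to0$. So for fixed $\theta\in\R$, (F1) and
Proposition~\ref{eig} give
\[
\E\exp\Big(i\theta\,\frac{S_T-\E S_T}{\sqrt T}\Big)
=\exp\Big(-\big(1+O(\lambda_1/\sqrt T)\big)\frac{\theta^2}T\sum_j\lambda_j^2\Big)
\to\exp\Big(-\theta^2\int_\R r^2\Big).
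\]
By Lemma~\ref{const}, this means that
$(S_T-\E S_T)/\sqrt T\law N(0,a^2\sigma_\beta^2/k)$. By \eqref{spec} and
\eqref{reduce}, this variable differs from $\sqrt T(V_T-a)$ by
$O(T^{2\beta-3/2+2\varepsilon})$ almost surely. The difference tends to $0$ if
we take $\varepsilon<\frac34-\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2} for $\widehat\mu$ and $\widehat k$]
By \eqref{reduce}, the expression in \eqref{mulimit} equals $-X_T/(kT^\beta)$,
which tends to $0$ by Lemma~\ref{growth}. The rest of (i) follows because
$G_T/(kT^\beta)$ is a centered normal variable with the bounded variance
$R(T,T)/(k^2T^{2\beta})$.

For (ii), recall that $\widehat k=k(V_T/a)^{-1/(2\beta)}$. The derivative of
$x\mapsto kx^{-1/(2\beta)}$ at $1$ is $-k/(2\beta)$, so Proposition~\ref{clt}
and the delta method give the limit $N(0,k\sigma_\beta^2/(4\beta^2))$.
\end{proof}

\subsection{The least squares estimator}

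\begin{proof}[Proof of Theorem~\ref{T2} for $\widehat\mu_{LS}$ and
$\widehat k_{LS}$]
By Proposition~\ref{lscons} and Lemma~\ref{growth},
\[
T^{1-\beta}(\widehat\mu_{LS}-\widehat\mu)
=\frac{X_T}{T^\beta\,\widehat k_{LS}}\to0\quad\text{a.s.},
\]
so (i) passes from $\widehat\mu$ to $\widehat\mu_{LS}$. If $\beta<\frac34$, then
\eqref{ls} gives
\[
\sqrt T(\widehat k_{LS}-k)
=-\frac{ka}{V_T}\,\sqrt T\Big(\frac{V_T}a-1\Big)+o(1)\quad\text{a.s.}
\]
Since $ka/V_T\to k$, Proposition~\ref{clt} and Slutsky's lemma give the limit
$N(0,k\sigma_\beta^2)$.
\end{proof}

\end{document}
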